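# When noise rescues LoRA fine-tuning: sharp exit times and optimal learning rates in single-index models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training can delay low-rank adaptation (LoRA). In a single-index model, Nwemadji, Loureiro and Barbier computed the time that linearized gradient flow spends in the search phase, and found singular pre-training alignments at which it never leaves. We determine the exit time of one-pass SGD itself. Their formula holds at regular alignments. At singular ones, gradient noise creates a drift that can end the search phase after order $d^2\log d$ samples, below an explicit critical learning rate. We also find the optimal sample complexity over adaptive learning-rate schedules, with its leading constant. At a regular alignment it is linear in $d$. At a singular one it is of order $d^2\log d$ or superpolynomial, according to the sign of one further coefficient. Hermite activations realize all three cases.

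## 1 Introduction

LoRA [2] adapts a frozen weight matrix by training a low-rank correction in factored form. A better pre-trained model is not always easier to fine-tune [3], so it is natural to ask how pre-training affects the cost of training this correction.

Nwemadji, Loureiro and Barbier [1] study this question for a single-index teacher in dimension $d$ and a pre-trained weight with alignment $\mu$. They linearize the population gradient flow at initialization, which leaves two coefficients $A(\mu)$ and $B(\mu)$. Their main result [1, Prop. 1] states that if $A\neq0$, the search phase ends at time
$$
t_{\rm exit}\sim\frac{\tau(\mu)}2\log d,\qquad \frac1{\tau(\mu)}=\lambda:=\frac{B+\sqrt{B^2+4A^2}}2. \tag{1}
$$
They show that $A$ has a zero in $(0,1)$ for every odd Hermite activation of degree at least three, and conclude that escape is impossible there.

These statements concern an infinitesimal learning rate, so they do not determine how many samples SGD needs. We analyze the discrete, nonlinear, stochastic iteration. Our **main contributions** are as follows.

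- We prove a sharp exit-time law for SGD that does not require $A\ne0$ (Theorem 1). It recovers (1) at regular alignments and describes the crossover to singular ones.
- We prove matching upper and lower bounds over all adaptive learning-rate schedules bounded by $d^{-1/2-\varepsilon}$ (Theorem 2). At regular alignments the factor $\log d$ can be removed, and the leading constant stays bounded as $\mu\to1$ for matched activations. At singular alignments no such schedule beats order $d^2\log d$.
- We show that every odd Hermite activation of degree at least three has a singular alignment from which SGD escapes, although gradient flow does not. Large even degrees also have singular alignments that trap SGD under all these schedules (Proposition 3).

**Additional related work.** The search phase of online SGD from scratch was characterized by Ben Arous *et al.* [4]. The correction to gradient flow at learning rates of order $1/d$ goes back to [5, 6], and Arnaboldi *et al.* [7] computed exit times for quadratic targets. Dayi and Chen [8] prove convergence of online SGD for rank-one fine-tuning, with one factor frozen and a perturbation orthogonal to the pre-trained weights. Jones-McCormick *et al.* [9] treat pre-training as an initialization, and Duranthon *et al.* [10] characterize LoRA test errors in an attention model. Zhao *et al.* [11] give a two-neuron example in which SGD adapts much more slowly than gradient flow.

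Noise-induced drift along a manifold of minimizers is a known mechanism [12, 13, 14]. The limit theorem of [14] fixes the dimension and covers $O(\gamma^{-2})$ steps as the learning rate $\gamma$ vanishes. Here the horizon is $\gamma^{-2}\log d$, and the drift competes with the high-dimensional correction. Our proofs use perturbed test functions [15]. The idea of optimizing learning rates through order-parameter dynamics comes from [16, 17].

## 2 Setting

We use the model of [1]. Inputs $x_n\sim\mathcal N(0,I_d)$ are independent, and labels are $\phi(\omega_\star\cdot x_n)$ for a unit vector $\omega_\star$. The student is $\sigma((\mu\omega_\star+u\omega)\cdot x)$, where $\mu\in(0,1)$ is fixed and $u\in\mathbb R$, $\omega\in\mathbb S^{d-1}$ are trained.

**Assumption 1.** Either $\sigma\in C^4$ and the functions $\phi,\sigma,\sigma',\dots,\sigma^{(4)}$ have polynomial growth, or $\sigma=\phi=\mathrm{ReLU}$.

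### 2.1 One-pass stochastic gradient descent

Put $g(z,\ell)=(\phi(z)-\sigma(\ell))\sigma'(\ell)$ and $G_n=g(\omega_\star\cdot x_n,(\mu\omega_\star+u_n\omega_n)\cdot x_n)$. Spherical SGD on half the squared error, as in the appendix of [1], is
$$
u_{n+1}=u_n+\gamma_nG_n\,\omega_n\cdot x_n,\qquad
\omega_{n+1}=\frac{\omega_n+\gamma_nu_nG_n(I-\omega_n\omega_n^\top)x_n}{\|\omega_n+\gamma_nu_nG_n(I-\omega_n\omega_n^\top)x_n\|}.
$$
We take $\omega_0$ uniform and $u_0=\upsilon/\sqrt d$ for a fixed $\upsilon\in\mathbb R$. With $m_n=\omega_n\cdot\omega_\star$, the exit time and the weak recovery time are
$$
N_\rho=\inf\{n:\max(|u_n|,|m_n|)\ge\rho\},\qquad T_\rho=\inf\{n:|m_n|\ge\rho\}.
$$
Both count samples.

### 2.2 Drift coefficients and singular alignments

Let $z\sim\mathcal N(0,1)$ and $g_j=\partial_\ell^jg(z,\mu z)$. Define
$$
A=\mathbb E[zg_0],\qquad B=\mathbb E[g_1],\qquad C=\mathbb E[(z^2-1)g_1]=A'(\mu)-B,\qquad V=\mathbb E[g_0^2].
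$$
The first two are the coefficients of the linearized flow $\dot u=Bu+Am$, $\dot m=Au$ of [1]. For ReLU the values are $A=(1-\mu)/2$, $B=-1/2$ and $V=(1-\mu)^2/2$. We assume $V>0$ throughout.

We call $\mu$ **regular** if $\lambda>0$, that is, if $A\ne0$ or $B>0$. We call it **singular** if $A=0>B$. Only the case $A=B=0$ is left out. The usual initialization $\upsilon=0$ is allowed, except when $A=0<B$.

We write "whp" for probability tending to one as $d\to\infty$, and $\sim$ for a ratio tending to one in probability. A time is *superpolynomial* if it exceeds $d^k$ whp for every fixed $k$.

## 3 Main results

### 3.1 Escaping time

**Theorem 1 (Exit time of SGD).** *Let $\gamma_n\equiv\gamma$, with $\gamma d\to\delta\in[0,\infty)$ and $\log(1/\gamma)=O(\log d)$. The following hold for every sufficiently small fixed $\rho>0$.*

*(i) If $\mu$ is regular, then $\gamma N_\rho\sim\frac12\tau(\mu)\log d$.*

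*(ii) Let $\mu=\mu_d$ converge to a singular alignment. With all coefficients evaluated at $\mu_d$, set*
$$
\Lambda=\lambda+\frac{\gamma V}{2|B|}\Big(C-\frac{\gamma dV}2\Big). \tag{2}
$$
*If $\liminf\Lambda/(A^2+\gamma)>0$, then $N_\rho=T_\rho$ whp and*
$$
\gamma N_\rho\sim\frac{\log d}{2\Lambda}.
$$

*(iii) In the setting of (ii), if $\limsup\Lambda/(A^2+\gamma)<0$, then $N_\rho$ is superpolynomial.*

In particular, at a singular alignment with $\gamma=\delta/d$,
$$
N_\rho\sim\frac{2|B|}{\delta^2V(2C-\delta V)}\,d^2\log d\qquad\text{if }0<\delta<2C/V, \tag{3}
$$
and $N_\rho$ is superpolynomial if $\delta>\max(0,2C/V)$. Since $\lambda\sim A^2/|B|$, the crossover between (1) and (3) occurs at $|A|\asymp d^{-1/2}$. The proofs are in Apps. B and C.

**Remark.** Formula (2) has a simple heuristic reading. When $A=0$, gradient flow sends $u$ to zero exponentially fast, which freezes $\omega$. Under SGD, $u$ keeps fluctuating with variance $\gamma V/(2|B|)$. The overlap then grows at rate $Cu^2$, while renormalizing $\omega$ shrinks it at rate $\gamma dVu^2/2$.

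### 3.2 Optimal learning rates

Fix $\varepsilon\in(0,1/6)$. A schedule is **admissible** if $0\le\gamma_n\le d^{-1/2-\varepsilon}$ and $\gamma_n$ is chosen before $x_n$ is drawn. It may depend on the whole past and even on $\omega_\star$. The cap says that one update moves $u$ by less than the initialization scale. An admissible schedule is **blind** if it uses only $n$, $u_0,\dots,u_n$, $d$ and the constants $A,B,C,V$.

Let $\kappa_\star$ be the supremum of those $\kappa>0$ for which the solution of
$$
P'(s)=1-s^2+\kappa s^2P_+(s)^2,\qquad P(0)=0,\qquad P_+=\max(P,0), \tag{4}
$$
exists on $[0,\infty)$. This universal constant satisfies $9/16\le\kappa_\star\le3/2$.

**Theorem 2 (Optimal sample complexity).** *Fix $\mu$ with $B<0$, and put*
$$
n_\star=\begin{cases}\dfrac{V}{A^2}\,\rho^2d&\text{if }A\ne0,\\[2mm] \kappa_\star\dfrac{|B|V}{C^3}\,d^2\log d&\text{if }A=0,\ C>0.\end{cases}
$$
*For every $\eta>0$ and all sufficiently small fixed $\rho>0$, every admissible schedule has $T_\rho\ge(1-\eta)n_\star$ whp, and some blind schedule has $T_\rho\le(1+\eta)n_\star$ whp.*

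*If $A=0$ and $C<0$, then $T_\rho$ is superpolynomial for every admissible schedule and every $\rho>0$.*

The best constant learning rate in (3) is $\delta=4C/(3V)$, which gives $27/16$ in place of $\kappa_\star$. At a singular alignment, adaptivity therefore improves the constant and leaves the order unchanged. The proofs are in Apps. B and D.

### 3.3 Well-specified activation functions

Now let $\sigma=\phi$.

**(a) Linear and ReLU activations.** Here $V/A^2$ equals $1$ and $2$ respectively, for every $\mu$. Although $\tau(\mu)\to\infty$ as $\mu\to1$, the optimal cost $n_\star$ does not depend on pre-training.

**(b) Strong pre-training.** For any nonconstant smooth $\sigma$, we have $g_0/(1-\mu)\to z\sigma'(z)^2$ in $L^2$ as $\mu\to1$. Hence
$$
B\to-\mathbb E[\sigma'(z)^2]<0,\qquad \frac V{A^2}\to\frac{\mathbb E[z^2\sigma'(z)^4]}{\mathbb E[z^2\sigma'(z)^2]^2}<\infty.
$$
Signal and noise vanish together, so a larger learning rate compensates for the slowdown. The limits here are taken in the order $d\to\infty$, $\rho\to0$, $\mu\to1$.

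**(c) Hermite activations.**

**Proposition 3.** *Let $\sigma=\phi=\mathrm{He}_k$ with $k\ge3$. Every zero of $A$ in $(0,1)$ is singular. If $k$ is odd, or even and sufficiently large, such zeros exist and the largest has $C>0$. If $k$ is even and sufficiently large, there is also a zero with $C<0$.*

The proof is in App. E. For $\mathrm{He}_3$ the singular alignment is the root $\mu\approx0.321$ of $5\mu^3+5\mu^2+\mu=1$. There $B\approx-5.8$, $C\approx17.0$ and $V\approx12.5$, so the critical learning rate is about $2.7/d$.

**Discussion.** A divergence of $\tau(\mu)$ can have three meanings for SGD. It can be removable by tuning the learning rate, it can raise the cost from $d$ to $d^2\log d$, or it can signal a superpolynomial trap. Our results concern the search phase and do not assert later convergence to the teacher. We leave open the boundary case $\Lambda=o(A^2+\gamma)$ of Theorem 1 and the case $A=C=0$ of Theorem 2.

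## A Online SGD on the sphere

We write $\Delta$ for a one-step increment, and $\mathbb E_n$, $\|\cdot\|_k$ for expectation and $L^k$ norm conditional on the past. Norm bounds hold for every fixed $k$. Constants $c,K>0$ do not depend on $d$ and may change from line to line. Set
$$
r=|u|+|m|,\qquad\chi=\gamma^2du^2,\qquad\beta=-B.
$$
One-step estimates assume that $\gamma^2d\le1$ and that $r$ is below a small constant. For the fresh sample, write $z=\omega_\star\cdot x$, $\xi=\omega\cdot x=mz+\sqrt{1-m^2}\,z'$ and $\zeta=z-m\xi$. The pairs $(z,z')$ are i.i.d. standard Gaussian vectors.

**Lemma 4.** *There are functions $a,b$ of $(u,m)$ such that*
$$
\begin{aligned}
&\mathbb E_n\Delta u=\gamma(am+bu),\qquad\|\Delta u\|_k\le K\gamma,\\
&\mathbb E_n\Delta m=\gamma ua(1-m^2)-\tfrac12\chi m\big(\mathbb E_nG^2+O(\chi+1/d)\big)+O(\gamma|u|\chi),\\
&\|\Delta m-\gamma uG\zeta\|_k\le K\chi(|m|+\gamma|u|),\qquad\|\Delta m\|_k\le K(\gamma|u|+\chi|m|).
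\end{aligned}\tag{5}
$$
*As $r\to0$, we have $(a,b)\to(A,B)$ and $\|G-g_0\|_k\to0$. For smooth $\sigma$, with $D=\frac12\mathbb E[zg_2]$ and uniformly in $\mu$,*
$$
\begin{aligned}
&a=A+Cum+Du^2+O(u^2r),\qquad\|G-g_0\|_k\le K|u|,\\
&\mathbb E_n\Delta u=\gamma[Am-\beta u+O(|u|r^2)],\qquad\mathbb E_n(\Delta u)^2=\gamma^2(V+O(r)).
\end{aligned}\tag{6}
$$

*Proof.* For smooth $\sigma$, Gaussian integration by parts in $z'$ gives $\mathbb E_n[Gx]=a\omega_\star+bu\omega$, with
$$
b=\mathbb E_n\,\partial_\ell g(z,\mu z+u\xi),\qquad a=\mathbb E_n[Gz]-bum.
$$
Taylor expansion in $u$ gives $b=B+O(|u|r)$ and $\mathbb E_n[Gz]=A+(B+C)um+Du^2+O(u^2r)$. Since $\Delta u=\gamma G\xi$, (6) follows.

For ReLU, let $\vartheta$ be the angle between $w=\mu\omega_\star+u\omega$ and $\omega_\star$. By [18],
$$
\mathbb E_n[Gx]=\frac{(\pi-\vartheta)\omega_\star+\sin\vartheta\,w/\|w\|}{2\pi}-\frac w2.
$$
This has the same form, with $(a,b)\to(A,B)$. Dominated convergence gives $\|G-g_0\|_k\to0$.

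In both cases $\mathbb E_n[G\zeta]=a(1-m^2)$, and
$$
m+\Delta m=(m+\gamma uG\zeta)(1+\Omega)^{-1/2},\qquad\Omega=\gamma^2u^2G^2(\|x\|^2-\xi^2).
$$
Here $\|\Omega\|_k\le K\chi$. Since $G$ depends on two coordinates of $x$ only, $\mathbb E_n\Omega=\chi(\mathbb E_nG^2+O(1/d))$. Now (5) follows from $(1+\Omega)^{-1/2}=1+O(\Omega)$ and $(1+\Omega)^{-1/2}=1-\Omega/2+O(\Omega^2)$, both valid for all $\Omega\ge0$. ∎

We also need a Taylor estimate. Let $p\in\mathbb R$, $f>0$, $S=y^2+f$ and $F(y)=S^{p/2}$. If $\|\Delta y\|_k=O(\sqrt f)$ for all $k$, then
$$
\Delta F=F\,\Big(\frac{py}{S}\Delta y+R\Big),\qquad\|R\|_2\le K_p\frac{\|\Delta y\|_8^2}S,\qquad\|\Delta F\|_2\le K_pF\frac{\|\Delta y\|_8}{\sqrt S}. \tag{7}
$$
Indeed $|F''|\le K_pF/S$, and between $y$ and $y+\Delta y$ the function $\sqrt S$ changes by a factor of at most $1+|\Delta y|/\sqrt f$. Hölder's inequality then gives (7).

## B Regular alignments

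Let $Z=(u,m)^\top$. Whenever $h=\gamma dVu^2/2$ is bounded, Lemma 4 gives
$$
\mathbb E_n\Delta Z=\gamma(J_hZ+e),\qquad J_h=\begin{pmatrix}B&A\\A&-h\end{pmatrix},\qquad\|\Delta Z\|_2\le K\gamma. \tag{8}
$$
For any $\eta>0$, the error satisfies $|e|\le\eta|Z|$ once $r$ is small and $d$ is large.

### B.1 Growth along an unstable direction

**Lemma 5.** *Let $J$ be symmetric with eigenvalues $\lambda_1>\max(0,\lambda_2)$ and corresponding orthonormal coordinates $(X,v)$. Let $Z_n$ be adapted, let $0<\gamma_n\le\bar\gamma=o(1)$ be predictable, and put $t_n=\sum_{i<n}\gamma_i$. Suppose $|v_0|\le M|X_0|$ with $M\ge1$, and that before a stopping time $N$,*
$$
|\mathbb E_n\Delta Z-\gamma_nJZ_n|\le\eta\gamma_n|Z_n|,\qquad\|\Delta Z\|_2\le K\gamma_n.
$$
*If $\eta\le\eta_0(J,M)$, then with probability at least $1-K_\eta\bar\gamma/X_0^2$, for all $j\le n\le N$,*
$$
\log\frac{X_n}{X_j}=(\lambda_1+O(\eta))(t_n-t_j)+O(\eta),\qquad
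\frac{v_n}{X_n}=\frac{v_0}{X_0}\prod_{i<n}\big(1-(\lambda_1-\lambda_2)\gamma_i\big)+O(\eta).
$$

*Proof.* Assume $X_0>0$ and put $s_n=v_n/X_n$. Let $N'$ be the minimum of $N$ and the first time that $X_n<\frac12X_0e^{\lambda_1t_n/2}$ or $|s_n|>2M$. Then $\sum_{n<N'}\gamma_n^2/X_n^2\le K\bar\gamma/X_0^2$.

By the Markov and Doob inequalities, with the stated probability $\sum_{n<N'}|\Delta Z_n|^2/X_n^2\le\eta$, and the martingale parts of
$$
\sum_i\frac{\Delta X_i}{X_i}\qquad\text{and}\qquad\sum_i\frac{\Delta v_i-s_i\Delta X_i}{X_i}
$$
stay within $\eta$ of zero up to $N'$. By Taylor's formula, these sums equal $\log(X_n/X_0)$ and $s_n-s_0$ up to $O(\eta)$. Their predictable increments are $\gamma_i(\lambda_1+O(\eta))$ and $-\gamma_i((\lambda_1-\lambda_2)s_i+O(\eta))$.

Summing the first and solving the contracting linear recursion given by the second proves both claims for $n\le N'$. For small $\eta$ the claims exclude the two additional stopping conditions, so $N'=N$. ∎

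**Lemma 6.** *Let $\mu$ be regular and $\gamma$ constant, with $\gamma d\to\delta\in[0,\infty]$ and $\gamma^2d\to0$. Put $\varsigma^2=\gamma+1/d$ and use the eigen-coordinates of $J_0$. There is a deterministic $n_0=o(\gamma^{-1}\log d)$ such that $|X_{n_0}|/\varsigma\to\infty$ in probability, and whp $|v_{n_0}|\le|X_{n_0}|$ and $\max_{n\le n_0}|Z_n|\le\varsigma\log d$.*

*Proof.* Fix $t$ and $R$, and stop when $|Z|>R\varsigma$. Before stopping, $h=o(1)$ and $\mathbb E_n|Z_{n+1}|^2\le(1+K\gamma)|Z_n|^2+K\gamma^2$. So stopping occurs by step $\lceil t/\gamma\rceil$ with probability $O_t(R^{-2})$.

Before stopping, the centered part of $\Delta Z/\gamma$ differs by $o(1)$ in $L^2$ from the i.i.d. vector $(g_0z',0)^\top$. Solving (8) and applying the Lindeberg central limit theorem gives
$$
\frac{Z_{\lceil t/\gamma\rceil}}\varsigma\ \Rightarrow\ \sqrt{1-\alpha}\;e^{tJ_0}\binom\upsilon{\mathsf g}+\sqrt{\alpha V}\int_0^te^{(t-s)J_0}\binom10\,dW_s .
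$$
Here $\alpha=\lim\gamma/\varsigma^2$, and the standard Gaussian $\mathsf g$ is independent of the Brownian motion $W$.

For this limit, as $t\to\infty$, $e^{-\lambda t}v\to0$ in probability and $e^{-\lambda t}X$ converges to an almost surely nonzero variable. Indeed, if $A\ne0$, both entries of the top eigenvector are nonzero, so that Gaussian variable has positive variance. If $A=0<B$, it has positive variance or is the constant $\upsilon\ne0$. Letting $t=t_d\to\infty$ slowly enough finishes the proof. ∎

### B.2 Proof of Theorem 1(i)

Given $\eta$, choose $\rho'\le\rho$ so that Lemma 5 applies with $J=J_0$ from $n_0$ until $N_{\rho'}$. This is possible because $h=O(u^2)$. Whp the lemma shows that $N_{\rho'}<\infty$ and $|X_{N_{\rho'}}|\asymp\rho'$. Since $|X_{n_0}|=d^{-1/2+o(1)}$,
$$
\gamma N_{\rho'}=(1+O(\eta))\frac{\log d}{2\lambda}\quad\text{whp}.
$$
Let $\rho$ be small enough for Lemma 5 to hold with $M=2$ and tolerance $\eta_0$. A second application, started at $N_{\rho'}$, gives $\gamma(N_\rho-N_{\rho'})=O(1)$ whp. As $\eta$ is arbitrary, the claim follows. ∎

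### B.3 Proof of Theorem 2 when $A\ne0$

*Upper bound.* Let $h>0$ solve $2h(h-B)=A^2$. Then $J_h$ has top eigenvalue $h$, with eigenvector $(2h/A,1)$. Use $\gamma_n=d^{-3/4}$ until $|u_n|\ge d^{-1/6}$, and afterwards use
$$
\gamma_n=\min\Big\{d^{-1/2-\varepsilon},\ \frac{2h}{Vdu_n^2}\Big\}.
$$

In the first stage $\gamma du^2=o(1)$. Apply Lemmas 6 and 5, stopping also if $|m|\ge d^{-1/7}$. Whp this stage lasts $O(d^{3/4}\log d)$ steps and ends with $|Z|\asymp d^{-1/6}$, at angle $o(1)$ from $\pm(\lambda/A,1)$.

In the second stage apply Lemma 5 with $J=J_h$, stopping when $|m|\ge\rho$, $|u|\ge K\rho$ or $|u|\le cd^{-1/6}$. Until then $\gamma_n=O(d^{-2/3})$, so the cap is inactive and $\bar\gamma/X_0^2\to0$. The vectors $(\lambda/A,1)$ and $(2h/A,1)$ lie in the same open quadrant, and the lemma keeps the direction of $\pm Z$ within $O(\eta)$ of the arc between them. Hence $|u|\asymp|m|\asymp|X|$, and for suitable $c,K$ the stage ends at $T_\rho$.

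The number of steps in this stage equals $\frac{Vd}{2h}\sum_n\gamma_nu_n^2$. Measure $t_n$ from its start. Steps with $t_n\le\log\log d$ contribute $o(d)$. For the others, Lemma 5 gives
$$
u_n^2\le(1+O(\eta))\frac{4h^2}{A^2}\rho^2\exp\big(-(2h-O(\eta))(t_{T_\rho-1}-t_n)\big).
$$
Summing gives $T_\rho\le(1+O(\eta))V\rho^2d/A^2$ whp.

*Lower bound.* Consider $O(d)$ steps of an admissible schedule, stopped when $|m|\ge\rho$ or $|u|\ge5|A|\rho/\beta$. The martingale part $M_n$ of $u_n$ has total variance $O(d^{-2\varepsilon})$, so it is uniformly $o(1)$ whp. For small $\rho$ we have $b\le-\beta/2$ and $|a|\le2|A|$. Hence
$$
|u_{n+1}-M_{n+1}|\le(1-\gamma_n\beta/2)|u_n-M_n|+\gamma_n(2|A|\rho+o(1)),
$$
and whp the stopping condition on $u$ is never met.

Put $y=\gamma|um|$, so that $\chi m^2=dy^2$. Since $\chi=o(1)$ and $\gamma^2=o(1/d)$, (5) gives, for small $\rho$,
$$
\mathbb E_n\Delta(m^2)\le2(|A|+\eta)y-(V-\eta)dy^2+o(1/d)\le\frac{(|A|+\eta)^2+o(1)}{(V-2\eta)d}-\eta dy^2.
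$$
Summing shows that $\mathbb E\sum dy^2=O(1)$. The conditional variance of $\Delta(m^2)$ is at most $K(\gamma^2+\chi\,dy^2)$, so the martingale part of $m^2$ is uniformly $o(1)$ whp. Therefore
$$
m_n^2\le\frac{n(|A|+\eta)^2}{(V-2\eta)d}+o(1)
$$
up to the stopping time, which proves the bound. ∎

## C Singular alignments: constant learning rate

Matched ReLU has no singular alignment, so from now on $\sigma$ is smooth. We first show that $u$ stays small.

**Lemma 7.** *Consider either the setting of Theorem 1(ii)–(iii) with $\bar\gamma=\max(\gamma,1/d)$, or a singular $\mu$ and an admissible schedule with $\bar\gamma=d^{-1/2-\varepsilon}$. For small $\rho$ and all fixed $\alpha,k>0$, whp*
$$
u_n^2\le|A|m_n^2+\bar\gamma d^\alpha\qquad\text{for all }n\le N_\rho\wedge d^k.
$$

*Proof.* Let $q=u^2-|A|m^2$ and $p\ge2$. Suppose first that $q\ge K_p\bar\gamma$, with $K_p$ large. Then $|Am|\le|A|^{1/2}|u|=o(|u|)$, so (5) and (6) give
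$$
\mathbb E_n\Delta q\le-\tfrac12\beta\gamma u^2,\qquad\|\Delta q\|_p\le K\gamma|u|.
$$
By Taylor's formula,
$$
\mathbb E_n\Delta(q_+^p)\le-\tfrac p2\beta\gamma u^2q^{p-1}+K\gamma^2u^2q^{p-2}+K\gamma^p\le K\bar\gamma^p.
$$
If $q<K_p\bar\gamma$, the same final bound follows from $\|\Delta q\|_p\le K\gamma$. Optional stopping and Markov's inequality bound the failure probability by $Kd^{k-p\alpha}$. Take $p>k/\alpha$. ∎

In particular, whp any exit within polynomial time occurs through $m$.

### C.1 A corrected overlap

In the rest of this appendix $\gamma=O(1/d)$ and $A=o(1)$. Put
$$
\nu=A^2+\gamma,\qquad\mathcal E=\nu+u^2,\qquad\mathcal R=\gamma\mathcal E(r^2+1/d),\qquad\tilde C=C-\frac{\gamma dV}2,\qquad\theta=\frac A{\beta+\lambda}.
$$
In both parts (ii) and (iii) we have $|\Lambda|\asymp\nu$. Define
$$
Y=m+\theta u+\frac{\tilde C}{2\beta}mu^2+\frac D{3\beta}u^3+\frac{DV}{\beta^2}\gamma u.
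$$

**Lemma 8.** *We have*
$$
\mathbb E_n\Delta Y=\gamma\Lambda Y+O(\mathcal R),\qquad\|\Delta Y\|_k\le K\gamma\sqrt{\mathcal E},\qquad\mathbb E_n(\Delta Y)^2\ge c\gamma^2(u^2+A^2)-K\gamma^4.
$$

*Proof.* By (6),
$$
\mathbb E_n\Delta(u^2)=\gamma[\gamma V-2\beta u^2+O(\mathcal Er)],\qquad\|\Delta(u^2)\|_k\le K(\gamma|u|+\gamma^2). \tag{9}
$$
Use (5), (6), (9) and the product rule, together with $\chi\le K\gamma u^2$, $|Au|\le\mathcal E$ and $\gamma^2|Am|\le K\mathcal R$. Up to errors $O(\mathcal R)$, they give
$$
\begin{aligned}
\mathbb E_n\Delta m&=\gamma(Au+\tilde Cmu^2+Du^3),&\quad\theta\,\mathbb E_n\Delta u&=\gamma\theta(Am-\beta u),\\
\mathbb E_n\Delta(mu^2)&=\gamma m(\gamma V-2\beta u^2),&\gamma\,\mathbb E_n\Delta u&=-\beta\gamma^2u,\\
\mathbb E_n\Delta(u^3)&=3\gamma(\gamma Vu-\beta u^3).
\end{aligned}
$$
In the combination defining $Y$, the terms in $mu^2$, $u^3$ and $\gamma u$ cancel. Since $\theta A=\lambda$ and $A-\theta\beta=\theta\lambda$, what remains is
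$$
\gamma\Big[\lambda(m+\theta u)+\frac{\gamma V\tilde C}{2\beta}m\Big].
$$
This equals $\gamma\Lambda Y+O(\mathcal R)$, because $\lambda=O(A^2)$ and $Y-m-\theta u=O(r^3+\gamma|u|)$.

For the moment bounds, $\Delta Y$ differs from $\gamma g_0(uz+\theta z')$ by $O(\gamma r(|u|+|\theta|)+\gamma^2)$ in every $L^k$. The latter variable has second moment $\gamma^2(u^2\mathbb E[z^2g_0^2]+\theta^2V)$, and $|\theta|\asymp|A|$. ∎

Let $\mathcal G_\rho$ be the set where $\max(|u|,|m|)<\rho$ and $u^2\le|A|m^2+d^{-9/10}$. The second inequality implies $u=o(1)$ and $Y-m=o(|u|)$, and hence
$$
r^2+1/d\le K(Y^2+d^{-9/10}). \tag{10}
$$
By Lemma 7, whp an exit from $\mathcal G_\rho$ within polynomial time occurs at $N_\rho=T_\rho$, with $|Y|\ge\rho/2$.

**Lemma 9.** *Let $d^{-3/2}\le f\le1$ with $\gamma/f\to0$, and put $S=Y^2+f$. For all $p\in\mathbb R$ and $\eta>0$ there are $c_0\in(0,1]$ and $\rho(p,\eta)>0$ such that, for large $d$, the function $H=S^{p/2}(1+c_0u^2)$ satisfies*
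$$
\mathbb E_n\Delta H\le\gamma H\big(p\Lambda Y^2/S+\eta|\Lambda|\big)\qquad\text{on }\mathcal G_{\rho(p,\eta)}.
$$

*Proof.* On $\mathcal G_\rho$, (10) gives $\mathcal R/\sqrt S\le K\gamma\mathcal E(\rho+o(1))$. Also $\|\Delta Y\|_8^2/S=o(\gamma\mathcal E)$. By (7), $F=S^{p/2}$ satisfies
$$
\mathbb E_n\Delta F\le\gamma F\big[p\Lambda Y^2/S+K_p(\rho+o(1))\mathcal E\big],\qquad\mathbb E_n|\Delta F\,\Delta(u^2)|=o(\gamma F\mathcal E).
$$
By (9), $\mathbb E_n\Delta(u^2)\le\gamma(K\nu-\beta u^2)$. Therefore
$$
\mathbb E_n\Delta H\le\gamma H\big[p\Lambda Y^2/S+K_p(\rho+o(1))(\nu+u^2)+c_0(K\nu-\beta u^2/2)\big].
$$
Choose $c_0$ small, and then $\rho$ small. ∎

### C.2 Proof of Theorem 1(ii) and (iii)

Since $N_\rho$ is nondecreasing in $\rho$, we may shrink $\rho$ when proving lower bounds. All processes are stopped on leaving $\mathcal G_\rho$.

*Lower bound in (ii).* Take $f=(\log d)/d$ and $p=2$. Lemma 9 gives $\mathbb EH_n\le Kfe^{(2+\eta)\gamma\Lambda n}$. By Markov's inequality, $N_\rho\ge(1-\eta)\log d/(2\gamma\Lambda)$ whp.

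*Part (iii).* Take the same $f$, any $p\ge2$ and $\eta=1$. Since $\Lambda<0$, the drift of $H$ is nonpositive when $Y^2\ge f$. It is at most $Kf^{p/2}$ otherwise. Hence $\mathbb P(N_\rho\le d^k)\le Kd^kf^{p/2}+o(1)$, which tends to zero for $p>2k$.

*Upper bound in (ii).* We proceed in three steps.

**Step 1: leaving the noise level.** We find $L\to\infty$, a value $f$ allowed in Lemma 9 with $Lf=d^{-1+o(1)}$, and a stopping time $n_1$, such that whp
$$
Y_{n_1}^2\ge Lf,\qquad n_1=o\big(\log d/(\gamma\Lambda)\big).
$$

If $\delta=0$, choose $L\le\log d$ with $L\to\infty$ and $L^2\gamma d\to0$. Set $f=1/(L^2d)$ and $n_1=0$. This works because $\sqrt d\,Y_0$ converges to a standard Gaussian.

If $\delta>0$, set $L=(\log d)^{1/3}$ and $f=L/d$. Let $n_1$ be the first time that $Y^2\ge Lf$ or the process leaves $\mathcal G_\rho$. Before $n_1$, (10) gives $|Y|\mathcal R=o(\gamma^2\mathcal E)$. By Lemma 8, (9) and $\Lambda>0$, for a small constant $c_1>0$,
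$$
\mathbb E_n\Delta(Y^2+c_1\gamma u^2)\ge c\gamma^2\nu.
$$
Apply optional stopping at $n_1\wedge\bar n$, where $\bar n=\lceil\log d/(\gamma\Lambda)\rceil\le d^3$. The overshoot is controlled by sixth moments:
$$
\mathbb E\max_{n<n_1\wedge\bar n}|\Delta Y_n|^2\le K\gamma^2\bar n^{1/3}\le K/d.
$$
We obtain $\mathbb E[n_1\wedge\bar n]\le KL^2/(\gamma\Lambda)$, as required.

**Step 2: exponential growth.** Take $p=-1$ and $\rho'=\min(\rho,\rho(-1,\eta))$. If $N_{\rho'}>n_1$, run the process from $n_1$ until it leaves $\mathcal G_{\rho'}$ or $Y^2\le\sqrt Lf$. Until then $Y^2/S=1-o(1)$, so
$$
H_n\exp\big((1-2\eta)\gamma\Lambda(n-n_1)\big)
$$
is a nonnegative supermartingale, with initial value at most $2(Lf)^{-1/2}$.

On $\{Y^2\le\sqrt Lf\}$ we have $H\ge(2\sqrt Lf)^{-1/2}$, so this set is reached with probability $O(L^{-1/4})$. On $\mathcal G_{\rho'}$ we have $H\ge c$, so the probability of not stopping within $j$ steps is at most $K(Lf)^{-1/2}e^{-(1-2\eta)\gamma\Lambda j}$. Thus
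$$
N_{\rho'}\le(1+O(\eta))\frac{\log d}{2\gamma\Lambda}\quad\text{whp}.
$$

**Step 3: a radius independent of $\eta$.** Let $\rho\le\rho(-1,1/4)$. Repeat Step 2 from $N_{\rho'}$ with tolerance $1/4$. The initial value of $H$ is now at most $K/\rho'$, so $\gamma\Lambda(N_\rho-N_{\rho'})$ is bounded in probability. As $\eta$ is arbitrary, the proof is complete. ∎

## D Singular alignments: adaptive learning rates

Here $A=0$ and the schedule is admissible. By Lemma 7, whp $du^4\le d^{-\varepsilon}$ up to time $T_\rho\wedge d^k$. We stop all processes when this inequality fails or $|m|\ge\rho$.

### D.1 A corrector valid for every learning rate

Let $\psi(u)=\Psi(\sqrt d\,u)/d$, where $\Psi$ is even and $C^3$, with $\Psi(0)=0$ and $|\Psi'''(y)|\le K(1+|y|)$. Set
$$
\mathcal Q=\gamma(Cu^2-\beta u\psi')+\frac{\gamma^2V}2(\psi''-du^2),\qquad\mathcal W=(\gamma u^2+\gamma^2)(1+du^2).
$$

**Lemma 10.** *Fix $p\ne0$, let $L\to\infty$, and put $H=(m^2+1/d)^{p/2}(1+p\psi(u))$. Before stopping, if $dm^2\ge L$, then*
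$$
\mathbb E_n\Delta H=pH\big[\mathcal Q+O((\rho+o(1))\mathcal W)\big].
$$
*If $dm^2<L$ and $p>0$, then $\mathbb E_n|H_{n+1}|\le K(L/d)^{p/2}$.*

*Proof.* We have $|\psi|\le K(u^2+du^4)=o(1)$, and
$$
|\psi'|\le K|u|(1+du^2),\qquad|\psi''|\le K(1+du^2),\qquad|\psi'''|\le K(\sqrt d+d|u|).
$$
Since $\gamma\sqrt d\to0$, the third-order Taylor remainder of $\Delta\psi$ has mean $O(\gamma^3\sqrt d+\gamma^3d|u|+\gamma^4d)=o(\mathcal W)$. By (6),
$$
\mathbb E_n\Delta\psi=-\beta\gamma u\psi'+\tfrac12\gamma^2V\psi''+O((\rho+o(1))\mathcal W).
$$
Moreover $\|\Delta\psi\|_k^2\le K(\gamma^2u^2+\gamma^4)(1+du^2)^2=o(\mathcal W)$.

The terms of $\mathbb E_n\Delta m$ that carry no factor $m$ are $O(\gamma|u|^3+\gamma|u|\chi)=O(\mathcal W/\sqrt d)$. So for $dm^2\ge L$, (5) and (6) give
$$
\frac{\mathbb E_n\Delta m}m=C\gamma u^2-\frac{V\chi}2+O((\rho+o(1))\mathcal W),\qquad\frac{\|\Delta m\|_k^2}{m^2}\le K\Big(\frac\chi L+\chi^2\Big)=o(\mathcal W).
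$$
In all cases $\|\Delta m\|_k=O(d^{-1/2})$, which gives the second claim. It also allows (7) with $f=1/d$. The first claim now follows from the product rule, the cross term being $o(H\mathcal W)$ by Cauchy–Schwarz. ∎

This yields a criterion for lower bounds. Suppose that $\Psi$ is bounded below and that $\mathcal Q\le\Theta-c\mathcal W$ for all $u$ and $\gamma\ge0$, where $\Theta\ge0$. Fix $p>0$ and take $L=\log d$. For large $d$ we have $1+p\psi\ge1/2$ everywhere. For small $\rho$, Lemma 10 gives $\mathbb E_nH_{n+1}\le(1+p\Theta)H_n+K(L/d)^{p/2}$. Hence, for polynomial $n$,
$$
\mathbb P(T_\rho\le n)\le K(n+1)\Big(\frac{\log d}d\Big)^{p/2}e^{p\Theta n}+o(1). \tag{11}
$$
By monotonicity of $T_\rho$, this holds for every $\rho>0$.

### D.2 Proof of Theorem 2 when $A=0$ and $C<0$

Take $\psi=du^4/24-c_0u^2$ with $c_0=|C|/(4\beta)$. Then
$$
\mathcal Q=-\gamma u^2\Big(\frac{|C|}2+\frac{\beta du^2}6\Big)-\gamma^2V\Big(c_0+\frac{du^2}4\Big)\le-c\mathcal W.
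$$
Apply (11) with $\Theta=0$, $n=d^k$ and $p>2k$. ∎

### D.3 Proof of Theorem 2 when $A=0$ and $C>0$

Put $s=u\sqrt{\beta d/C}$ and $\hat\gamma=\gamma dV/(2C)$. Let $P$ be odd, $C^2$, and equal to a cubic polynomial for large $s$. Then
$$
\psi=\frac{C^2}{\beta^2d}\int_0^s(y-P(y))\,dy
$$
is allowed in Lemma 10, and
$$
\mathcal Q=\frac{2C^3}{\beta Vd^2}Q_P,\qquad Q_P=\hat\gamma sP-\hat\gamma^2(P'-1+s^2).
$$
Also $d^2\mathcal W\asymp\hat{\mathcal W}:=(\hat\gamma s^2+\hat\gamma^2)(1+s^2)$. The function $Q_P$ is even in $s$ and affine in $P$.

**The Riccati equation.** Let $P_\kappa$ solve (4). It is nondecreasing in $\kappa$ and at least $s-s^3/3$. If it reaches $\kappa^{-1/2}$, then $P_\kappa'\ge1$ from then on. It then reaches $2\kappa^{-1/2}$, after which $P_\kappa'\ge\frac34\kappa s^2P_\kappa^2$ and it blows up. So a global solution stays below $\kappa^{-1/2}$.

The function $s-s^3/6$ is a supersolution for $\kappa=9/16$, because $s^2(1-s^2/6)_+^2\le8/9$. For $\kappa=3/2$,
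$$
P_\kappa(1)\ge\tfrac23+\tfrac32\int_0^1s^2(s-s^3/3)^2\,ds>0.84>\kappa^{-1/2}.
$$
This proves $9/16\le\kappa_\star\le3/2$.

**Lower bound.** Let $\kappa<\kappa'<\kappa_\star$. Since $P_\kappa\le P_{\kappa'}\le\kappa'^{-1/2}$, we have $P_\kappa'\le1-(1-\kappa/\kappa')s^2$. So for large $s$, $P_\kappa$ is negative and equals $s-s^3/3$ plus a constant. Its odd extension is $C^2$, and for $s\ge0$,
$$
Q_{P_\kappa}=\hat\gamma sP_\kappa-\kappa\big(\hat\gamma s(P_\kappa)_+\big)^2\le\frac1{4\kappa}.
$$

To absorb the error terms, use $P^\circ=2s-s^3/6$. It satisfies
$$
Q_{P^\circ}+\frac{\hat{\mathcal W}}{12}=\frac{\hat\gamma s^2(25-s^2-5\hat\gamma)-11\hat\gamma^2}{12}\le K.
$$
Thus $P=(1-\eta)P_\kappa+\eta P^\circ$ has $Q_P\le1/(4\kappa)+K\eta-\eta\hat{\mathcal W}/12$, and its $\Psi$ is bounded below. Apply (11) with
$$
\Theta=(1+O(\eta))\frac{C^3}{2\kappa\beta Vd^2},\qquad n=\Big\lfloor\Big(\frac12-\eta\Big)\frac{\log d}\Theta\Big\rfloor,\qquad p>\frac3\eta.
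$$
The right side of (11) tends to zero. Letting $\eta\downarrow0$ and $\kappa\uparrow\kappa_\star$ proves the lower bound.

**Upper bound.** Let $\kappa>\kappa_\star$. We first construct a suitable $P$. By continuous dependence, for small $\alpha>0$ the solution of
$$
P'=1-\alpha-s^2+\kappa s^2P_+^2,\qquad P(0)=0,
$$
exceeds $2\kappa^{-1/2}$ at some $s_1$. It is positive on $(0,s_1]$, since after a return to zero it would stay nonpositive.

On a short interval $[s_1,s_2]$, multiply the right side of the equation by a smooth cutoff decreasing from $1$ to $0$. For $s\ge s_2$, set $P(s)=P(s_2)+(s-s_2)^3$. Extend $P$ to an odd $C^2$ function. Since $\kappa P^2\ge4$ beyond $s_1$, we have $P'\le1-\alpha-s^2+\kappa s^2P^2$ everywhere. Therefore
$$
Q_P\ge\hat\gamma sP-\kappa(\hat\gamma sP)^2+\alpha\hat\gamma^2.
$$

Let $M=(4\kappa\alpha)^{-1/2}$, and let $\hat\gamma(s)$ be the smallest maximizer of $Q_P$ over $\hat\gamma\in[0,M]$. The candidate $\min\{M,1/(2\kappa sP)\}$ gives $Q_P\ge1/(4\kappa)$. The candidate $M$ gives $Q_P\ge cs^4$ for large $|s|$. So at $\hat\gamma(s)$,
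$$
Q_P\ge\max\Big\{\frac1{4\kappa},\ c\hat{\mathcal W}\Big\}. \tag{12}
$$

Use the blind schedule
$$
\gamma_n=\frac C{Vd}\quad\text{for }n<n_2:=\lceil d^2(\log d)^{3/4}\rceil,\qquad\gamma_n=\frac{2C}{Vd}\,\hat\gamma\big(u_n\sqrt{\beta d/C}\big)\quad\text{for }n\ge n_2.
$$
Steps 1 and 2 of App. C.2 apply to the first stage. They show that whp either $T_\rho\le n_2$ or $dY_{n_2}^2\ge\sqrt{\log d}$. In the second case $dm_{n_2}^2\ge\frac12\sqrt{\log d}$, because $Y=m(1+o(1))+o(d^{-1/2})$ on $\mathcal G_\rho$ when $A=0$.

From $n_2$ on, apply Lemma 10 with $p=-1$ and $L=(\log d)^{1/4}$. Now $\Psi$ is bounded above, so $1-\psi\ge1/2$ everywhere for large $d$. By (12), for small $\rho$ and as long as $dm^2\ge L$,
$$
\mathbb E_n\Delta H\le-(1-\eta)\Theta H,\qquad\Theta=\frac{C^3}{2\kappa\beta Vd^2}.
$$
We have $H_{n_2}\le K\sqrt d/L$, while $H\ge c\sqrt{d/L}$ on $\{dm^2<L\}$. So that set is reached with probability $o(1)$. Since $H\ge c$, the probability of continuing for $j$ further steps is at most $K\sqrt d\,e^{-(1-\eta)\Theta j}$. Hence, whp,
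$$
T_\rho\le n_2+(1+O(\eta))\frac{\log d}{2\Theta}=(1+O(\eta))\,\kappa\frac{\beta V}{C^3}\,d^2\log d.
$$
Taking $\kappa$ close to $\kappa_\star$ completes the proof of Theorem 2. ∎

## E Pure Hermite activations: proof of Proposition 3

The scaling identity for Hermite polynomials is
$$
\mathrm{He}_k(\sqrt v\,z)=\sum_{j\le k/2}\frac{k!\,v^{k/2-j}(v-1)^j}{(k-2j)!\,j!\,2^j}\,\mathrm{He}_{k-2j}(z).
$$
Let $\vartheta$ be uniform on $[0,\pi]$ and $t=1-\cos\vartheta$. Orthogonality and $\mathbb E\cos^{2j}\vartheta=\binom{2j}j4^{-j}$ give
$$
\mathbb E\,\mathrm{He}_k(\sqrt v\,z)^2=k!\,\mathbb E(1-(1-v)t)^k.
$$
For a student weight $w$, the correlation with the teacher is $k!(w\cdot\omega_\star)^k$. Differentiating the population loss in $w$ and comparing with Lemma 4 gives
$$
\frac B{k\,k!}=-\varphi(\mu^2),\qquad\frac A{k\,k!}=\mu^{k-1}-\mu\varphi(\mu^2),\qquad\frac C{k\,k!}=(k-1)\mu^{k-2}-2\mu^2\varphi'(\mu^2),
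$$
where $\varphi(v)=\mathbb E[t(1-(1-v)t)^{k-1}]$.

At a zero of $A$ in $(0,1)$ we have $B=-k\,k!\,\mu^{k-2}<0$. Also $V>0$, because $g_0$ is a nonzero polynomial. So every such zero is singular.

Since $\mathbb Et=1$ and $\mathbb Et^2=3/2$, we have $A(1)=0$ and $A'(1)=k\,k!(1-2k)<0$. Thus $A>0$ just below $1$. If the polynomial $A$ has zeros in $(0,1)$, the largest has $A'\ge0$, and there $C=A'-B>0$.

For odd $k$, $\varphi(0)=\mathbb E\cos^{k-1}\vartheta>0$. So $A<0$ for small $\mu>0$, and a zero exists.

For even $k$, $\varphi(0)=-\mathbb E\cos^k\vartheta<0$, so $A>0$ for small $\mu>0$. The integrands of $\varphi(1/2)$ and of
$$
\varphi'(v)=(k-1)\,\mathbb E[t^2(1-(1-v)t)^{k-2}]
$$
are nonnegative. The event $\{1/(2k)\le t\le1/k\}$ has probability at least $ck^{-1/2}$, with $c$ absolute. Hence $\varphi(1/2)\ge ck^{-3/2}$ and $\varphi'\ge ck^{-3/2}$ on $[0,1]$.

For large $k$ it follows that $A(2^{-1/2})<0$, so $A$ has a zero in $(0,2^{-1/2})$. On that interval,
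$$
\frac C{k\,k!\,\mu^2}\le(k-1)2^{2-k/2}-ck^{-3/2}<0.\qquad∎
$$
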